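# The Exact Noise-to-State Gain of a Stable Linear System over All Coherent Risk Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Schur stable linear system with independent additive noise. Chapman and Kalogerias proved that the coherent risk of a quadratic state energy is bounded, up to a decaying term, by a constant times the risk of a quadratic noise energy. Their constant does not depend on the risk functional. We determine the smallest constant with this property. When the noise need not be zero-mean, the expectation and the worst case have the same gain, namely the squared peak-to-peak gain $\gamma$. Nevertheless, the answer is not $\gamma$. It is exactly the semidefinite relaxation of $\gamma$, and finite mixtures of conditional values-at-risk with independent symmetric noise already require this value. By the little Grothendieck inequality, it is at most $\frac{\pi}{2}\gamma$, and this factor is sharp. For i.i.d. noise and law-invariant coherent functionals, we prove the better bound $\frac43\gamma$ and give a system that requires $\frac98\gamma$. The best factor in that case remains open.

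## I. Introduction

A gain tells a designer how large a disturbance a system can tolerate. For a stochastic system, the gain depends on how the size of a random energy is measured. Coherent risk functionals [2] provide measurements between the mean and the worst case. Since the appropriate functional is often debatable, bounds that hold for all of them are useful.

Chapman and Kalogerias found such a bound [1, Th. 2]. Let $x_{t+1}=Ax_t+w_t$, where $A$ is Schur stable and $x_0=\mathbf x$. The noise is independent, but it need not be zero-mean or identically distributed. Given a positive definite $R$, they construct $a\ge0$, $\lambda\in[0,1)$, and a positive definite $M$ such that

$$
\varrho(x_t^\top Rx_t)\le a\lambda^t\,\mathbf x^\top R\mathbf x+\sup_{s\ge0}\varrho(w_s^\top Mw_s),\qquad t\in\mathbb N,\quad \mathbf x\in\mathbb R^n. \tag{1}
$$

This holds for every real-valued coherent risk functional $\varrho$ on $\mathcal L^q$ and every such noise whose energy is bounded in $\mathcal L^q$. The weight $M$ is a multiple of a Lyapunov matrix and does not depend on $\varrho$. We ask: *exactly which weights $M$ make (1) true for all $\varrho$?*

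There is a natural guess. Deterministic disturbances are allowed, so $M$ must pass the worst-case test: from $x_0=0$, inputs with $w_s^\top Mw_s\le1$ must keep $x_t^\top Rx_t\le1$. The same test turns out to determine the gain for the expectation. One might therefore expect it to suffice for the functionals in between.

The guess is false, even for the conditional value-at-risk (CVaR) and i.i.d. two-valued noise. The correct test is the semidefinite relaxation of the worst-case test. This relaxation is conservative for the deterministic problem, but it is necessary and sufficient for (1).

### A. Literature related to risk-aware gains

We first discuss risk-aware stability and then deterministic gains.

The closest work is [1], which gives sufficient weights and leaves the optimization of the offset by feedback as an open problem. Kishida [3] obtained stability conditions for a distributionally robust CVaR. Singh et al. [4] and Sopasakis et al. [5] treated recursive risk functionals. Recent design methods, such as [6], [7], work with a chosen risk criterion. We know of no earlier determination of the best constant common to all coherent functionals.

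The peak-to-peak gain is the subject of $\ell^1$ control [8], and invariant ellipsoids give tractable bounds on it [9]. The relaxation that appears below is known. Juditsky, Kotsalis, and Nemirovski [10] study it for a large class of norms and use it as a safe approximation in finite-horizon peak-to-peak design. The factor $\pi/2$ is that of the little Grothendieck inequality and Nesterov's theorem [11], [12]. See [13] for its dimension-dependent form. We claim neither the relaxation nor these constants. What is new is that coherent risk functionals force the relaxed value, even under independent noise, and that identical distributions improve the factor.

### B. Contributions

All energies below are quadratic.

1. For positively homogeneous systems started at the origin, a gain is valid for all coherent risk functionals if and only if it comes from a weighted pathwise inequality (Theorem 1).
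2. For Schur stable linear systems, we compute the smallest such gain and characterize all positive definite weights in (1) (Theorem 2, Corollary 1). The offset of [1] can be larger by an unbounded factor, however its parameters are tuned (Illustration 3).
3. For these linear systems and the noise model of [1], the gain of every coherent functional lies between $\gamma$ and $\frac\pi2\gamma$, where $\gamma$ is the squared peak-to-peak gain. Both constants are optimal (Theorem 3).
4. For i.i.d. noise and law-invariant coherent functionals, $\pi/2$ improves to $4/3$ (Theorem 4), but not to less than $9/8$ (Illustration 1).
5. For a controllable plant, semidefinite programs yield linear dynamic state-feedback controllers whose common gain approaches the infimum over that class (Corollary 2).

### C. Organization, notation, and terminology

Section II treats homogeneous systems, and Section III treats linear systems. Section IV contains examples, Section V concludes, and the Appendix proves three lemmas.

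We write $|\cdot|$, $|\cdot|_2$, and $|\cdot|_F$ for the Euclidean, spectral, and Frobenius norms. The spectral radius of $A$ is $r(A)$, and $z_+:=\max\{z,0\}$. The sets $\mathcal S_n$ and $\mathcal S_n^+$ contain the symmetric positive semidefinite and positive definite $n\times n$ matrices, respectively. Matrix square roots are symmetric. The indices $k$ and $s$ start at zero.

The probability space $(\Omega,\mathcal F,P)$ is nonatomic. A *coherent* functional is a map $\varrho:\mathcal L^q\to\mathbb R$, for some $q\in[1,\infty)$, that is monotone, subadditive, positively homogeneous, and translation equivariant. It is *law-invariant* if $\varrho(Z)$ depends only on the law of $Z$. For $\alpha\in(0,1]$,

$$
\mathrm{CVaR}_\alpha(Z):=\inf_{h\in\mathbb R}\Big(h+\tfrac1\alpha E(Z-h)_+\Big). \tag{2}
$$

A *CVaR mixture with $J$ terms* is a convex combination of $J$ such functionals. It is coherent and law-invariant on $\mathcal L^1$. A random vector $w$ is *symmetric* if $w$ and $-w$ have the same law.

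## II. Gains common to all coherent risk functionals

Consider the system

$$
x_{t+1}=f(x_t,w_t),\qquad \psi(x):=|Cx|^2, \tag{3}
$$

where $x_t\in\mathbb R^n$, $w_t\in\mathbb R^d$, and $C\in\mathbb R^{m\times n}$. We assume that $f$ is Borel-measurable and that $f(\beta x,\beta w)=\beta f(x,w)$ for every $\beta\ge0$. As in [1, Th. 2], a noise process is *admissible* for $\varrho:\mathcal L^q\to\mathbb R$ if it is independent and $\sup_t\||w_t|^2\|_q<\infty$.

**Definition 1 (Gains).** Let $x_0=0$, and consider the requirement that $\psi(x_t)\in\mathcal L^q$ and

$$
\varrho(\psi(x_t))\le c\max_{s<t}\varrho(|w_s|^2). \tag{4}
$$

Each gain below is the least $c\ge0$ for which (4) holds for every $t\in\mathbb N$ in the stated setting. It is $\infty$ if there is no such $c$.

- $\Gamma_\varrho$: one given coherent $\varrho$ and all admissible noise.
- $\Gamma$: all coherent $\varrho$ and all admissible noise.
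- $\Gamma_{\rm iid}$: all law-invariant coherent $\varrho$ and all admissible i.i.d. noise.
- $\gamma$: all deterministic inputs.

Every coherent functional fixes constants. Hence $\gamma$ is the squared peak-to-peak gain, and

$$
\gamma\le\Gamma_\varrho\le\Gamma. \tag{5}
$$

**Theorem 1 (Pathwise characterization).** *Consider (3) with $x_0=0$, and fix $N\in\mathbb N$ and $c\in[0,\infty)$. Let $F(v)$ be the value of $\psi(x_N)$ under the input $v=(v_0,\dots,v_{N-1})$. The following statements are equivalent.*

1. *The inequality (4) holds at $t=N$ for every CVaR mixture and every independent, symmetric, finitely supported noise.*
2. *There are $p_0,\dots,p_{N-1}\ge0$ with sum $c$ such that $F(v)\le\sum_{k<N}p_k|v_k|^2$ for every $v$.*
3. *The inequality (4) holds at $t=N$ for every coherent $\varrho$ on $\mathcal L^q$ and every noise with $|w_k|^2\in\mathcal L^q$, independent or not.*

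**Remark 1 (Interpretation of Theorem 1).** If one gain must serve all risk functionals, then assuming independence, zero mean, or law invariance does not lower it. The reason is that one CVaR level can single out one joint outcome of the noise, and widely separated levels can do so for several outcomes at once. The levels used in the proof are very small. Illustration 1 shows a gain above $\gamma$ at ordinary levels.

*Proof.* Part 1 ($2\Rightarrow3\Rightarrow1$): The second statement gives $0\le\psi(x_N)\le\sum_kp_k|w_k|^2$, so $\psi(x_N)\in\mathcal L^q$. Monotonicity, subadditivity, and positive homogeneity yield (4). The third statement contains the first.

Part 2 ($1\Rightarrow2$): By induction on time, $F(\beta v)=\beta^2F(v)$ for $\beta\ge0$. Let $v^1,\dots,v^J$ be any inputs. We apply the first statement to the functional and noise of Lemma 1 (Appendix) and let $\delta\to0$ to obtain

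$$
\sum_{j=1}^JF(v^j)\le c\max_{k<N}\sum_{j=1}^J|v_k^j|^2. \tag{6}
$$

The rest is the separation argument of Pietsch's domination theorem [14]. Let $\mathcal C\subset\mathbb R^N$ consist of all finite sums of vectors of the form $(F(v)-c|v_k|^2)_{k<N}$. By homogeneity, $\mathcal C$ is a convex cone. By (6), it does not meet $(0,\infty)^N$. Separating these two sets gives a probability vector $\mu$ such that $\mu^\top z\le0$ for every $z\in\mathcal C$. The weights $p_k=c\mu_k$ satisfy the second statement. ∎

For example, let $x_{t+1}=\max\{r|x_t|,|w_t|\}$ with $r\in(0,1)$ and $C=1$. Then $\gamma=1$. Unit impulses show that the weights must satisfy $p_k\ge r^{2(N-1-k)}$, and these values suffice. Thus $\Gamma=1/(1-r^2)$, so $\Gamma/\gamma$ is unbounded over nonlinear systems. The next section shows that it is bounded over linear ones.

## III. Exact gains for stochastic linear systems

We now consider

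$$
x_{t+1}=Ax_t+Bw_t,\qquad \psi(x)=|Cx|^2,\qquad r(A)<1. \tag{7}
$$

The setting of (1) corresponds to $B=M^{-1/2}$ and $C=R^{1/2}$, after replacing the noise by $M^{1/2}w_t$. Let $G_k:=CA^kB$. If $x_0=0$, then $Cx_t=\sum_{k<t}G_kw_{t-1-k}$. Therefore,

$$
\sqrt\gamma=\sup_{N,\ |v_k|\le1}\Big|\sum_{k<N}G_kv_k\Big|=\max_{|y|=1}\sum_{k=0}^\infty|G_k^\top y|. \tag{8}
$$

Let $\mathcal Y:=\{Y\in\mathcal S_m:\operatorname{tr}Y=1\}$. Replacing $yy^\top$ by an arbitrary element of $\mathcal Y$ gives the semidefinite relaxation

$$
\sigma:=\max_{Y\in\mathcal Y}\sum_{k=0}^\infty \sigma_k(Y),\qquad \sigma_k(Y):=\sqrt{\operatorname{tr}(G_k^\top YG_k)}=|Y^{1/2}G_k|_F. \tag{9}
$$

Since $\sigma_k(Y)\le|G_k|_2$, the series converges uniformly and the maximum exists. By the triangle inequality, replacing $(G_k)$ by $(G_k')$ changes each of $\sqrt\gamma$ and $\sigma$ by at most $\sum_k|G_k-G_k'|_2$. We refer to this as *continuity in the impulse response*.

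**Theorem 2 (Exact gain).** *For the system (7), the following statements hold.*

1. *There are weights $p_k\in[0,\sigma|G_k|_2]$ with $\sum_kp_k\le\sigma^2$ such that every finitely supported sequence $(v_k)$ satisfies*
$$
\Big|\sum_kG_kv_k\Big|^2\le\sum_kp_k|v_k|^2. \tag{10}
$$
2. *$\Gamma=\sigma^2$. The value is the same if dependent noise is allowed. It is also the same if we allow only CVaR mixtures with $m$ terms and independent, symmetric, finitely supported noise.*
3. *Suppose that $(A,B)$ is controllable and $\lambda\in(r(A),1)$. There is an $a\ge0$ such that*
$$
\varrho(\psi(x_t))\le a\lambda^t|\mathbf x|^2+\Gamma\max_{s<t}\varrho(|w_s|^2) \tag{11}
$$
*for every initial state $\mathbf x$, time $t\in\mathbb N$, coherent $\varrho$, and admissible noise.*

**Remark 2 (Discussion of Theorem 2).** The objective in (9) is concave, so $\Gamma$ is the value of a convex problem in one $m\times m$ matrix. In contrast, computing $\gamma$ includes the maximum cut problem: take the $G_k$ to be the columns of a signed edge-vertex incidence matrix.

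The lower bound in the second statement is not a transient effect. Repeat the length-$N$ block of noise laws from the proof periodically. At each time $iN$, the output is the contribution of the last block plus an independent zero-mean vector. By Jensen's inequality and (2), this addition cannot decrease any CVaR of the energy. Hence $\Gamma$ is also optimal as a bound on $\limsup_t\varrho(\psi(x_t))$.

*Proof.* Part 1: We omit the indices with $G_k=0$ and set $p_k=0$ for them. For $\varepsilon>0$, let $Y_\varepsilon$ maximize

$$
\sum_k\big(\sigma_k(Y)^2+\varepsilon^2|G_k|_2^2\big)^{1/2}
$$

over $\mathcal Y$, and let $r_k$ be the $k$th term at $Y_\varepsilon$. Since $r_k\ge\varepsilon|G_k|_2$, the series $Q:=\sum_kG_kG_k^\top/r_k$ converges.

Along any segment in $\mathcal Y$, parameterized by $[0,1]$, the derivative of the $k$th term has magnitude at most $|G_k|_2/\varepsilon$. We may therefore differentiate term by term. Optimality of $Y_\varepsilon$ in the direction of $yy^\top$, where $|y|=1$, gives

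$$
y^\top Qy\le\operatorname{tr}(QY_\varepsilon)=\sum_k\frac{\sigma_k(Y_\varepsilon)^2}{r_k}\le\sum_k\sigma_k(Y_\varepsilon)\le\sigma.
$$

By the Cauchy–Schwarz inequality,

$$
\Big(y^\top\sum_kG_kv_k\Big)^2\le(y^\top Qy)\sum_kr_k|v_k|^2\le\sigma\sum_kr_k|v_k|^2.
$$

Maximize over $y$, and let $\varepsilon\to0$ along a sequence for which $Y_\varepsilon$ converges to some $Y_*\in\mathcal Y$. This proves (10) with $p_k=\sigma\,\sigma_k(Y_*)$. These weights satisfy the stated bounds.

Part 2: By (10) and Theorem 1, the gain $\sigma^2$ is valid even for dependent noise. Conversely, suppose that $c$ is valid in the restricted setting. Write a maximizer of (9) as $Y=\sum_{j=1}^my_jy_j^\top$, so that $\sum_j|y_j|^2=1$. Fix $N$, and for $k<N$ define

$$
v_k^j:=G_k^\top y_j/\sigma_k(Y),
$$

with $v_k^j:=0$ if $\sigma_k(Y)=0$. Then $\sum_j|v_k^j|^2\le1$ for each $k$, and

$$
\sum_{k<N}\sigma_k(Y)=\sum_{j=1}^my_j^\top\sum_{k<N}G_kv_k^j\le\bigg(\sum_{j=1}^m\Big|\sum_{k<N}G_kv_k^j\Big|^2\bigg)^{1/2}.
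$$

Apply Lemma 1 with $J=m$ and $F(v)=|\sum_{k<N}G_kv_k|^2$, and feed the resulting noise into (7) in reverse order. We obtain $(\sum_{k<N}\sigma_k(Y))^2\le c(1+\delta)$. Letting $\delta\to0$ and $N\to\infty$ gives $c\ge\sigma^2$.

Part 3: We regard the initial state as the effect of earlier inputs. By controllability, there is an $a_0$ such that every $\mathbf x$ can be written as $\sum_{i=0}^{n-1}A^iBv_i$ with $\sum_i|v_i|^2\le a_0|\mathbf x|^2$. Then

$$
Cx_t=\sum_{k<t}G_kw_{t-1-k}+\sum_{i=0}^{n-1}G_{t+i}v_i.
$$

Since $\lambda>r(A)$, there is an $a_1$ such that $|G_k|_2\le a_1\lambda^k$ for all $k$. By Part 1,

$$
\psi(x_t)\le\sum_{k<t}p_k|w_{t-1-k}|^2+\sigma a_0a_1\lambda^t|\mathbf x|^2.
$$

Applying $\varrho$ proves (11). ∎

We can now answer the question in the Introduction.

**Corollary 1 (All valid noise weights).** *Let $A$ be Schur stable, and let $R,M\in\mathcal S_n^+$. There exist $a\ge0$ and $\lambda\in[0,1)$ such that (1) holds for all coherent $\varrho$ and all admissible noise if and only if*

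$$
\sum_{k=0}^\infty\sqrt{\operatorname{tr}\big(YA^kM^{-1}(A^k)^\top\big)}\le1\quad\text{for all }Y\in\mathcal S_n\text{ with }\operatorname{tr}(YR^{-1})=1. \tag{12}
$$

*In that case, any $\lambda\in(r(A),1)$ can be used.*

*Proof.* Take $B=M^{-1/2}$ and $C=R^{1/2}$. The substitution $Y=R^{1/2}Y'R^{1/2}$ with $Y'\in\mathcal Y$ shows that (12) means $\sigma\le1$. Sufficiency follows from (11), because $B$ is invertible and $R$ is positive definite. For necessity, set $\mathbf x=0$ and $w_s=0$ for $s\ge t$ in (1). This gives $\Gamma\le1$. ∎

Next, we compare $\Gamma$ with $\gamma$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, let $\mu_m$ be the mean absolute value of one of its coordinates, and define

$$
\kappa_m:=\frac1{m\mu_m^2}.
$$

Thus $\kappa_1=1$, $\kappa_2=\pi^2/8$, and $\kappa_3=4/3$. A standard Gaussian vector $g\in\mathbb R^m$ satisfies $\mu_mE|g|=\sqrt{2/\pi}$. Hence $\kappa_m=\frac\pi2(E|g|)^2/m$, which is less than $\pi/2$ and tends to $\pi/2$.

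**Theorem 3 (Comparison with the worst case).** *For the system (7) and every coherent $\varrho$,*

$$
\gamma=\Gamma_E\le\Gamma_\varrho\le\Gamma\le\kappa_m\gamma, \tag{13}
$$

*where $\Gamma_E$ is the gain of the expectation. For each $m$, the constant $\kappa_m$ is optimal over systems with $m$ outputs and arbitrary state dimension, even with scalar noise. Over systems of all dimensions with square invertible $B$ and $C$, the supremum of $\Gamma/\gamma$ is $\pi/2$.*

**Remark 3 (Discussion of Theorem 3).** Under the noise model of [1], knowing $\varrho$ can improve the gain by a factor of at most $\pi/2$. This conclusion uses the fact that the noise need not be zero-mean. Once Theorem 2 is available, the last inequality in (13) follows from the classical averaging argument behind [11]–[13], which we include for completeness.

*Proof.* Lemma 2 (Appendix) gives $\Gamma_E\le\gamma$. In view of (5), only the last inequality and the sharpness claims remain.

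Every matrix $Z$ with $m$ columns satisfies

$$
\mu_m|Z|_F\le E|Z\theta|\le|Z|_F/\sqrt m.
$$

The upper bound is Jensen's inequality. For the lower bound, normalize $|Z|_F=1$ and rotate coordinates so that $|Z\theta|^2=\sum_i\beta_i\theta_i^2$ for a probability vector $\beta$. Concavity of the square root gives $|Z\theta|\ge\sum_i\beta_i|\theta_i|$.

Using these bounds and (8), we find for every $Y\in\mathcal Y$ that

$$
\mu_m\sum_k\sigma_k(Y)\le E\sum_k|G_k^\top Y^{1/2}\theta|\le\sqrt\gamma\,E|Y^{1/2}\theta|\le\sqrt{\gamma/m}.
$$

Hence $\Gamma=\sigma^2\le\kappa_m\gamma$.

For sharpness, choose unit vectors $g_0,g_1,\dots\in\mathbb R^m$ such that $\frac1N\sum_{k<N}|g_k^\top y|\to\mu_m$ uniformly over unit vectors $y$. Independent uniform samples have this property almost surely, by the strong law of large numbers and the Lipschitz dependence on $y$. Set $G_k=g_k/N$ for $k<N$ and $G_k=0$ otherwise. A shift register of length $N$ with scalar input realizes this response. Then $\sqrt\gamma\to\mu_m$, whereas $Y=I_m/m$ gives $\sigma\ge1/\sqrt m$. Thus $\Gamma/\gamma\to\kappa_m$.

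Finally, for $N\ge m$, pad $B$ and $C$ with zeros to make them square. This changes neither (8) nor (9). Perturb them to be invertible, use continuity in the impulse response, and let $m\to\infty$. ∎

The extremal noise in Theorem 2 has a time-varying law. The next theorem shows that this is needed to approach $\pi/2$ with law-invariant functionals. Define $\tau:=\sum_k|G_k|_2^2$. By Lemma 2, $\tau\le\gamma$.

**Theorem 4 (Identically distributed noise energies).** *Consider (7) with $x_0=0$ and $\gamma>0$, and let*

$$
c:=\gamma+\frac{\gamma\tau}{2\gamma+\tau}.
$$

1. *Suppose that the noise is independent and that the variables $|w_t|^2$ are integrable and identically distributed. Then*
$$
E\big(\psi(x_t)-ch\big)_+\le c\,E\big(|w_0|^2-h\big)_+,\qquad t\in\mathbb N,\quad h\in\mathbb R. \tag{14}
$$
2. *Suppose, in addition, that $w_t=W_t\theta_t$, where $W_t\ge0$, each $\theta_t$ is a symmetric random unit vector, and all the $W_t$ and $\theta_t$ are mutually independent. Then (14) holds with $\gamma$ in place of $c$.*
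3. *We have $\gamma\le\Gamma_{\rm iid}\le c\le\frac43\gamma$. For admissible noise of the kind in the second statement, the least gain common to all law-invariant coherent functionals is exactly $\gamma$.*

**Remark 4 (Discussion of Theorem 4).** The second statement covers symmetric scalar noise and spherically symmetric noise. Consider, therefore, a linear system with one symmetric disturbance channel. Its best gain over law-invariant coherent functionals is exactly $\gamma$ for i.i.d. noise and exactly $\Gamma$ for independent noise.

The proof splits the noise at a threshold, as in interpolation between $\mathcal L^2$ and $\mathcal L^\infty$ [15]. Estimating the two parts separately gives the factor $2$. The improvement comes from using independence in the cross term.

*Proof.* Rescale $C$ so that $\gamma=1$. Then $c=2(1+\tau)/(2+\tau)\in[1,\frac43]$. Fix $t$ and reverse the order of $w_0,\dots,w_{t-1}$, so that $\psi(x_t)=|S|^2$ with $S=\sum_{k<t}G_kw_k$.

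Part 1: For $h\le0$, (14) follows from $E|S|^2\le E|w_0|^2$ (Lemma 2). For $h>0$, rescale the noise so that $h=1$. Define

$$
u_k:=\frac{w_k}{\max\{1,|w_k|\}},\qquad v_k:=w_k-u_k,\qquad U:=\sum_kG_ku_k,\qquad V:=\sum_kG_kv_k.
$$

The variables $|v_k|=(|w_k|-1)_+$ are identically distributed, and

$$
(|w_k|^2-1)_+=2|v_k|+|v_k|^2. \tag{15}
$$

We have $|U|\le1$ by (8) and $E|V|^2\le E|v_0|^2$ by Lemma 2.

For the cross term, let $U_k:=U-G_ku_k$. Then

$$
|U^\top V|\le\sum_k|v_k|\big(|G_k^\top U_k|+|G_k|_2^2\big).
$$

The vector $U_k$ is independent of $v_k$. Moreover, $\sum_k|G_k^\top U_k|\le1$ pointwise by Lemma 3 (Appendix). Therefore,

$$
E|U^\top V|\le E|v_0|\Big(E\sum_k|G_k^\top U_k|+\tau\Big)\le(1+\tau)E|v_0|. \tag{16}
$$

Adding the nonnegative quantity $(c-1)|U-V|^2$ to $|S|^2=|U+V|^2$ gives

$$
|S|^2\le c|U|^2+c|V|^2+2(2-c)\,U^\top V.
$$

Since $|U|\le1$, it follows that

$$
E(|S|^2-c)_+\le c\,E|v_0|^2+2(2-c)(1+\tau)E|v_0|.
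$$

Our choice of $c$ satisfies $(2-c)(1+\tau)=c$. Together with (15), this proves (14).

Part 2: Again it suffices to treat $h=1$. The function

$$
(\beta_k)_{k<t}\mapsto E\Big(\Big|\sum_k\beta_kG_k\theta_k\Big|^2-1\Big)_+
$$

is convex and even in each coordinate, so it is nondecreasing in each $\beta_k\ge0$. Replacing $W_k$ by $\max\{W_k,1\}$ therefore cannot decrease $E(|S|^2-1)_+$, and it leaves $E(|w_0|^2-1)_+$ unchanged.

After this replacement, $u_k=\theta_k$, so $U$ is independent of every $|v_k|$. By (8), $\sum_k|G_k^\top U|\le|U|\le1$. Hence (16) improves to $E|U^\top V|\le E|v_0|$, and

$$
E(|S|^2-1)_+\le2E|U^\top V|+E|V|^2\le E(|w_0|^2-1)_+.
$$

Part 3: By (2) and (14), $\mathrm{CVaR}_\alpha(\psi(x_t))\le c\,\mathrm{CVaR}_\alpha(|w_0|^2)$ for every $\alpha\in(0,1]$. We now use Kusuoka's representation [16], [17]. On a nonatomic space, every real-valued law-invariant coherent functional on $\mathcal L^q$ is the supremum of $\int\mathrm{CVaR}_\alpha\,\mu(d\alpha)$ over some family of probability measures $\mu$ on $(0,1]$. Thus $\Gamma_{\rm iid}\le c$. The same argument gives the gain $\gamma$ in the setting of the second statement.

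For both lower bounds, let the noise be i.i.d. and uniform on the unit sphere. Its energy equals one. As $\alpha\to0$, $\mathrm{CVaR}_\alpha(\psi(x_t))$ tends to the essential supremum of $\psi(x_t)$, which is $\max_{|v_k|=1}|\sum_{k<t}G_kv_k|^2$. This tends to $\gamma$ as $t\to\infty$. ∎

We close this section with a consequence for design. Consider the plant

$$
x_{t+1}=\check Ax_t+\check Bu_t+Bw_t
$$

with energy $|Cx_t+Du_t|^2$, where $C$ and $D$ have $m$ rows. Let $\mathcal K$ be the set of finite-dimensional linear time-invariant state-feedback controllers, static or dynamic, that make the closed loop Schur stable. Each closed loop has the form (7), so it has gains $\Gamma(K)$ and $\Gamma_\varrho(K)$.

For $N\ge n$, consider the following semidefinite program in the variables $\Phi_k$, $\Psi_k$, and $p_k$:

$$
\begin{aligned}
\text{minimize}\quad&\sum_{k<N}p_k\\
\text{subject to}\quad&\Phi_0=I_n,\quad\Phi_N=0,\quad\Phi_{k+1}=\check A\Phi_k+\check B\Psi_k\quad(k<N),\\
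&\begin{bmatrix}I_m&\mathbf G\\ \mathbf G^\top&\operatorname{diag}(p_0I_d,\dots,p_{N-1}I_d)\end{bmatrix}\succeq0.
\end{aligned} \tag{17}
$$

Here $\mathbf G$ is the block row with blocks $(C\Phi_k+D\Psi_k)B$, $k<N$. A minimizer defines a controller $K_N$ by

$$
e_t=x_t-\sum_{k=1}^{N-1}\Phi_ke_{t-k},\qquad u_t=\sum_{k=0}^{N-1}\Psi_ke_{t-k}. \tag{18}
$$

The parameterization and the realization (18) come from system-level synthesis [18], and the matrix inequality is of the type used in [10].

**Corollary 2 (One controller for all risk functionals).** *If $(\check A,\check B)$ is controllable, then (17) has a minimizer and $K_N\in\mathcal K$. Moreover, for every coherent $\varrho$,*

$$
\limsup_{N\to\infty}\Gamma_\varrho(K_N)\le\lim_{N\to\infty}\Gamma(K_N)=\inf_{K\in\mathcal K}\Gamma(K)\le\kappa_m\inf_{K\in\mathcal K}\Gamma_\varrho(K).
$$

*Proof.* Controllability provides a matrix $K_0$ with $(\check A-\check BK_0)^n=0$, so (17) is feasible. The matrices $\mathbf G$ allowed by the equality constraints form an affine space, and $(\mathbf G,p)$ is bounded on each sublevel set. Hence a minimizer exists.

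Substituting (18) into the plant gives $e_{t+1}=Bw_t$ from any initial condition. Thus the closed-loop matrix is nilpotent, and the impulse response is $\mathbf G$. By a Schur complement, the matrix inequality in (17) is equivalent to (10). Theorems 1 and 2 then show that $K_N$ minimizes $\Gamma$ among the responses allowed by the equality constraints.

Now take any $K\in\mathcal K$. Let $\Phi_k\mathbf x$ and $\Psi_k\mathbf x$ be its noise-free plant state and input at time $k$, when the plant starts at $\mathbf x$ and the controller starts at zero. These matrices decay exponentially, and the impulse response is $(C\Phi_k+D\Psi_k)B$. From time $N-n$ onward, continue the recursion with $\Psi_k=-K_0\Phi_k$ instead. The new response satisfies the equality constraints of (17). It differs from the old one by $o(1)$ in the norm $\sum_k|\cdot|_2$ as $N\to\infty$.

Continuity in the impulse response gives $\limsup_N\Gamma(K_N)\le\Gamma(K)$, which proves the equality. Both inequalities follow from (13). ∎

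Corollary 2 solves a version of the offset-minimization problem raised in [1, Sec. III]. It differs from that formulation because the controller may be dynamic and the noise weight is fixed. It compares gains over all admissible noise, rather than performance for one noise law, and it makes no claim about nonlinear controllers.

## IV. Illustrative examples

**Illustration 1 (CVaR can be amplified more than the worst case).** Let the noise be scalar. Let $G_0,G_1,G_2\in\mathbb R^2$ be unit vectors with sum zero, and let $G_k=0$ for $k\ge3$. Every signed sum of the three vectors is either $0$ or $\pm2G_k$ for some $k$. Hence $\gamma=4$.

Fix $\alpha\in(0,1]$, and let $\varepsilon=\alpha/3$. Take i.i.d. noise that equals $-2$ with probability $\varepsilon$ and equals $1$ otherwise. If $w_0,w_1,w_2$ agree, then $Cx_3=0$. Otherwise $Cx_3=\pm3G_k$ for some $k$, and this happens with probability $3\varepsilon(1-\varepsilon)$. Therefore,

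$$
\mathrm{CVaR}_\alpha(\psi(x_3))=9-3\alpha,\qquad \mathrm{CVaR}_\alpha(w_0^2)=2.
$$

The ratio exceeds $\gamma$ for every $\alpha<1/3$. At $\alpha=0.05$, it is $4.425$.

Since $\sum_kG_kG_k^\top=\frac32I_2$, the Cauchy–Schwarz inequality in (9) gives $\Gamma\le9/2$. Letting $\alpha\to0$, we conclude that

$$
\Gamma_{\rm iid}=\Gamma=\tfrac92=\tfrac98\gamma.
$$

Padding the noise, $B$, and $C$ with zeros, and then perturbing $B$ and $C$, gives examples in the setting of (1) with ratios arbitrarily close to $9/8$.

**Illustration 2 (The cost of a time-varying noise law).** Let $A$ be $r\in(0,1)$ times the planar rotation through an angle $\omega$, where $\omega/\pi$ is irrational. Let $B=(1,0)^\top$ and $C=I_2$. By equidistribution and Abel summation,

$$
(1-r)\sum_kr^k|\cos(k\omega-\phi)|\to\frac2\pi\qquad\text{as }r\to1.
$$

The convergence is uniform in $\phi$ because the left side is $1$-Lipschitz in $\phi$. Hence $(1-r)^2\gamma\to4/\pi^2$. The choice $Y=I_2/2$ gives $(1-r)^2\Gamma\ge1/2$, while $\tau=1/(1-r^2)=o(\gamma)$. Theorems 3 and 4 yield

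$$
\frac\Gamma\gamma\to\frac{\pi^2}8,\qquad\frac{\Gamma_{\rm iid}}\gamma\to1.
$$

Thus a lightly damped oscillator is asymptotically extremal among systems with two outputs. For law-invariant functionals, its relative excess gain disappears in the limit if the noise is i.i.d.

**Illustration 3 (Comparison with the Lyapunov offset).** In (1), let

$$
R=I_2,\qquad A=\begin{bmatrix}0&\beta\\0&0\end{bmatrix},\qquad\beta>1.
$$

By Corollary 1, $M=(1+\beta)^2I_2$ is the smallest valid multiple of the identity, and any rate $\lambda\in(0,1)$ can be used.

The weight in [1, Th. 2] is built from a parameter $\kappa\in(0,1)$ and a matrix $H\in\mathcal S_2^+$ with $H-A^\top HA\in\mathcal S_2^+$. It equals

$$
M_{H,\kappa}=\frac{1-\kappa\eta}{\kappa(1-\kappa)\eta^2}\,\frac{H}{\lambda_{\min}(H)},\qquad\eta=\frac{\lambda_{\min}(H-A^\top HA)}{\lambda_{\max}(H)}.
$$

The numerator of $\eta$ is at most $\lambda_{\min}(H)$, and $\lambda_{\max}(H)\ge\lambda_{\max}(A^\top HA)\ge\beta^2\lambda_{\min}(H)$. Hence $\eta\le\beta^{-2}$. Since $1-\kappa\eta\ge\kappa(1-\kappa)$, we obtain $M_{H,\kappa}\succeq\beta^4I_2$.

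For every choice of $H$ and $\kappa$, every coherent functional, and every admissible noise, the Lyapunov offset is therefore at least $\beta^4/(1+\beta)^2$ times the offset from Corollary 1. Its rate $1-\kappa\eta$ is also at least $1-\beta^{-2}$.

## V. Conclusion

For a Schur stable linear system with quadratic energies and independent noise, the best gain common to all coherent risk functionals is the semidefinite relaxation of the squared peak-to-peak gain. This identifies all positive definite weights in (1). It also makes the minimization of the common gain over linear dynamic state feedback a convex problem.

Two questions about i.i.d. noise remain. We have shown that the supremum of $\Gamma_{\rm iid}/\gamma$ lies in $[9/8,4/3]$, but we have not determined it. We also do not know whether $\gamma$ is a valid gain for all law-invariant coherent functionals when the noise is i.i.d., symmetric, and vector-valued, with a direction that depends on its magnitude.

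## Appendix

The first lemma converts a finite family of deterministic inputs into one independent noise process. Its separation of scales resembles the construction of copies of $\ell^1$ in Lorentz spaces [19]. Here each scale must also accommodate a joint outcome of all the noise variables.

**Lemma 1.** *Let $F:(\mathbb R^d)^N\to[0,\infty)$ satisfy $F(\beta v)=\beta^2F(v)$ for $\beta\ge0$. Let $v^1,\dots,v^J\in(\mathbb R^d)^N$ and $\delta>0$ be given. There exist a CVaR mixture $\varrho$ with $J$ terms, a number $\zeta>0$, and independent, symmetric, finitely supported random vectors $w_0,\dots,w_{N-1}$ such that*

$$
\zeta\varrho(F(w))\ge\sum_{j=1}^JF(v^j),\qquad\zeta\varrho(|w_k|^2)\le\sum_{j=1}^J|v_k^j|^2+\delta\quad(k<N).
$$

*Proof.* Let $\Delta:=\max_{j,k}|v_k^j|^2$, and choose $L\ge1$ with $3J\Delta L^{-2}\le\delta$. Define recursively

$$
\pi_1:=\tfrac12,\qquad\alpha_j:=(\pi_j/2)^N,\qquad\pi_{j+1}:=\alpha_jL^{-2J}.
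$$

Then $\pi_{j+1}\le\pi_j/2$, so $\sum_{j=1}^J\pi_j\le1$.

Take labels $\ell_k\in\{0,\dots,J\}$ with $P(\ell_k=j)=\pi_j$ for $j\ge1$, and take uniform signs $\epsilon_k$, all mutually independent. With $v^0:=0$, set

$$
w_k:=\epsilon_kL^{\ell_k}v_k^{\ell_k},\qquad\zeta:=\sum_{j=1}^JL^{-2j},\qquad\varrho:=\frac1\zeta\sum_{j=1}^JL^{-2j}\,\mathrm{CVaR}_{\alpha_j}.
$$

With probability $\alpha_j$, all labels equal $j$ and all signs are positive. On this event, $F(w)=L^{2j}F(v^j)$. By (2), $P(Z\ge z)\ge\alpha$ implies $\mathrm{CVaR}_\alpha(Z)\ge z$. Hence $L^{-2j}\mathrm{CVaR}_{\alpha_j}(F(w))\ge F(v^j)$. Summing over $j$ proves the first inequality.

For the second, fix $k$ and $j$, and let $h:=L^{2j}|v_k^j|^2+L^{2j-2}\Delta$. If $\ell_k\le j$, then $|w_k|^2\le h$. The event $\{\ell_k>j\}$ has probability at most $2\pi_{j+1}=2\alpha_jL^{-2J}$, and $|w_k|^2\le L^{2J}\Delta$ always. By (2), $\mathrm{CVaR}_{\alpha_j}(|w_k|^2)\le h+2\Delta$. Therefore,

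$$
L^{-2j}\,\mathrm{CVaR}_{\alpha_j}(|w_k|^2)\le|v_k^j|^2+3\Delta L^{-2}.
$$

Summing over $j$ completes the proof. ∎

In the remaining lemmas, $G_k$ and $\gamma$ belong to the system (7), and all sums run over indices less than some $N\in\mathbb N$.

**Lemma 2.** *If $|a_k|\le1$ for all $k$, then*

$$
\Big|\sum_kG_ka_k\Big|^2+\sum_k|G_k|_2^2\,(1-|a_k|^2)\le\gamma. \tag{19}
$$

*Consequently, $\tau\le\gamma$, and independent square-integrable vectors $z_k$ satisfy*

$$
E\Big|\sum_kG_kz_k\Big|^2\le\gamma\max_kE|z_k|^2.
$$

*Proof.* Choose unit vectors $e_k$ with $|G_ke_k|=|G_k|_2$. The quadratic equation

$$
|a_k+Te_k|^2=1
$$

has real roots with product $|a_k|^2-1\le0$. Zero therefore lies in the closed interval between them. Let $T_k$ be independent zero-mean variables supported on these roots. Taking expectations in the equation gives $ET_k^2=1-|a_k|^2$.

The left side of (19) thus equals $E|\sum_kG_k(a_k+T_ke_k)|^2$, which is at most $\gamma$ by (8). Taking $a_k=0$ and $N\to\infty$ gives $\tau\le\gamma$.

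For the last claim, we may assume by scaling that $\max_kE|z_k|^2=1$. Put $a_k=Ez_k$. By independence,

$$
E\Big|\sum_kG_kz_k\Big|^2=\Big|\sum_kG_ka_k\Big|^2+\sum_kE|G_k(z_k-a_k)|^2.
$$

Since $E|z_k-a_k|^2\le1-|a_k|^2$, the claim follows from (19). ∎

**Lemma 3.** *If $|u_k|\le1$ for all $k$, then*

$$
\sum_k\Big|G_k^\top\sum_{j\ne k}G_ju_j\Big|\le\gamma.
$$

*Proof.* Define the symmetric bilinear form $O(u,v):=\sum_{j\ne k}(G_ju_j)^\top G_kv_k$, where the sum is over ordered pairs. The quantity to be bounded equals $O(u,v)$ for suitable unit vectors $v_k$.

Put $a=(u+v)/2$ and $b=(u-v)/2$, so that $|a_k|^2+|b_k|^2\le1$. Since $O(a,a)=|\sum_kG_ka_k|^2-\sum_k|G_ka_k|^2$, and likewise for $b$, we have

$$
O(u,v)=O(a,a)-O(b,b)\le\Big|\sum_kG_ka_k\Big|^2+\sum_k|G_kb_k|^2.
$$

The right side is at most $\gamma$ by (19). ∎
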